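# High-order Safety Filters: Robustness, Trapped Geodesics and Performance-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter is performance-critical if it passes every nominal input of a given size unchanged while the configuration lies in a prescribed region, whatever the velocity. We determine when such a filter can also be robust. The setting is a fully actuated system of any order $r\ge2$ on a Riemannian manifold, with a compact safety region and a bounded drift that the nominal input can overcome. We prove that a robust performance-critical filter exists if and only if the performance region contains no geodesic ray. If there is no ray, a smooth closed-form filter tolerates small latency, noise and model errors on any compact set of initial states over that region, and uses bounded inputs. If there is a ray, every such filter fails under an arbitrarily small latency combined with an arbitrarily small disturbance and $C^1$ inertia error. This holds from rest, even if the filter has memory and unlimited inputs. For second-order systems with viscous friction, only undamped rays count. For a rigid body, regions within a ball of radius less than $90^\circ$ always admit a robust filter. In contrast, narrow keep-out cones for an asymmetric body admit no performance-critical filter with bounded torque, even with an exact model.

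## I. Introduction

A safety filter sits between a nominal controller and a plant, and overrides the controller when a constraint is at risk. Control barrier functions (CBFs) are a standard way to build one [1], and high-order CBFs (HOCBFs) extend them to constraints, such as position limits, on which the input acts only through higher derivatives [2], [3]. Besides being safe, a filter should survive small imperfections and should leave the nominal controller alone where the task is carried out.

Tan, Shaw Cortez and Dimarogonas [3] addressed both requirements. They proved that a *compact* high-order safe set is asymptotically stable, which gives the robustness properties of [4]. They also truncated the barrier so that any bounded nominal law is applied exactly in a region chosen in advance, a property they called *performance-critical*. These two results do not combine. For a position constraint, the truncated safe set contains every velocity over the performance region, so it is not compact. Example 1 below shows that robustness is in fact lost. This leaves open whether any controller can have all three properties.

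Other work does not settle the question. Robust barrier conditions treat disturbances and delays for a given barrier function [5], [6]. Backstepping, rectified, funnel-based and homogeneous designs give other filters for high relative degree [7]–[10], but they are not built to be inactive at all velocities over a prescribed region. Minimum phase conditions under which a filtered state can stay bounded are given in [11]. Converse theorems produce a barrier function once safety is known [12], [13], and [14] gives topological obstructions to CBFs on a given set.

In this paper we answer the question for fully actuated systems with a compact safety region. The obstruction is that the nominal input can build up speed along a geodesic of the performance region, where the filter may not act. Under the hypotheses on the drift in Assumption 1, the contributions are the following.

1. If the performance region contains no geodesic ray, we construct a smooth performance-critical filter for every order $r\ge2$. It brings every state over that region into one compact set in a fixed time, and it is robust on compact sets of initial states. No regularity of the boundaries is needed.
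2. If the region contains a ray, no filter withstands arbitrarily small latency, disturbance and $C^1$ inertia error together. The geodesic condition is therefore necessary and sufficient. It is also equivalent to the existence of a performance-critical CBF with compact superlevel sets (Theorem 1).
3. If all complete geodesics of the safety region lie in the interior of the performance region, the same condition decides whether bounded inputs suffice for the exact model (Theorem 2).

The criterion is an analogue of the geometric control condition for waves [15], [16]. The filter builds on time scaling [17], [18] and on the tracking of a safe velocity [7]. The converse uses controllability of volume-preserving flows [19] and $C^1$ conformal perturbations in the manner of Rifford [20].

*Notation:* $(Q,g)$ is a complete, connected, smooth Riemannian manifold of dimension $n$, and $D_t$ is the covariant derivative along a curve. Geodesics have unit speed. A *geodesic ray* is any geodesic defined on $[0,\infty)$; it need not be minimizing or injective. We write $\|\varphi\|_{C^1}=\sup(|\varphi|+|d\varphi|)$. Distances on vector bundles over $Q$ refer to the Sasaki metric. We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We also fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$, with $|\zeta'|\le2$.

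## II. Performance-critical safety filters

Let $r\ge2$, and let $X$ be the space of states $x=(q,v_1,\dots,v_{r-1})$ with $v_j\in T_qQ$. Consider

$$\dot q=v_1,\qquad D_tv_j=v_{j+1}\ \ (1\le j\le r-2),\qquad D_tv_{r-1}=f(x)+G(q)u, \tag{1}$$

abbreviated as $\dot x=\mathfrak f(x)+\mathfrak g(x)u$. The maps $f$ and $G$ are smooth, and $G(q):\mathbb R^m\to T_qQ$ is onto, with pseudoinverse $G^+$. For $r=2$ this includes fully actuated Euler–Lagrange systems: $g$ is the inertia, $D_t$ contains the Coriolis terms, and $f$ is the potential force.

For $A\subset Q$, let $X_A$ be the set of states *over* $A$, that is, with $q\in A$. The *safety region* $S\ne Q$ and the *performance region* $P\subset\operatorname{Int}S$ are arbitrary nonempty compact sets. A nominal input is *admissible* if it is measurable and $|u_{\rm nom}(t)|\le a$, where $a>0$ is fixed. A *rest state* has all $v_j=0$.

**Assumption 1.** The drift $f$ is bounded on $X_A$ for every compact $A$, and $a>\sup_{X_S}|G^+f|$.

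**Definition 1 (Filter).** A *filter* is any rule that computes $u(t)$ from the histories on $[0,t]$ of $u_{\rm nom}$ and of a measurement $y$. It has *latency* $\tau\ge0$ if $y(t)=x(\max\{t-\tau,0\})$.

- It is *performance-critical* if $u(t)=u_{\rm nom}(t)$ whenever $y(t)\in X_P$.
- It is *transparent* if $u(t)=u_{\rm nom}(t)$ whenever the two histories are those of a motion of (1) that is driven by $u_{\rm nom}$ and stays over $P$ during $[0,t]$.

Transparency is the weaker requirement. It allows, for instance, a filter that predicts the present state and acts once the prediction leaves $P$. We use a weak notion of robustness for the impossibility results and a strong one for the construction.

**Definition 2 (Perturbed plant).** A *$\delta$-perturbed plant* is obtained from (1) by two changes. First, $D_t$ is replaced by the covariant derivative $\tilde D_t$ of a smooth metric $e^{2\varphi}g$ with $\|\varphi\|_{C^1}\le\delta$. Second, a disturbance $d(t,q)$ with $|d|\le\delta$, measurable in $t$ and smooth in $q$, is added to the equation for $v_1$. A filter *protects* a plant if, for every rest state over $P$ and every admissible nominal input, every closed-loop motion continues for all $t\ge0$ with $q\in S$.

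**Definition 3 (Robust safety).** The law $u=u_{\rm nom}+k(y)$ is *robustly safe* if for every compact $E\subset X_P$ there are $\delta>0$ and a compact $E'\subset X_{\operatorname{Int}S}$ with the following property. No solution of

$$\dot x=\mathfrak f(x)+\mathfrak g(x)\big(u_{\rm nom}+k(y)\big)+\Delta(t) \tag{2}$$

that starts in $E$ leaves $E'$, provided that $u_{\rm nom}$ is admissible, $|\Delta(t)|\le\delta$ whenever $x(t)\in E'$, and $y(t)$ is within $\delta$ of $x(t')$ for some $t'\in[\max\{t-\delta,0\},t]$.

This covers delay, sampling, measurement noise, and any model error that is small on compact sets. It also gives a uniform bound on $u$. The truncated HOCBF filter lacks this property, even for the example that motivates it.

**Example 1.** Consider the planar double integrator in the unit disc [3, Example 1], and put $s=|q|$. The truncated barrier is $H(s)$, where $H=1$ on $[0,s_P]$, $H'<0$ on $(s_P,\infty)$ and $H(1)=0$. Take any such $H\in C^2$ and any $C^1$ extended class $\mathcal K$ functions $\alpha_1,\alpha_2$. Let $A$ be the angular momentum. The HOCBF condition bounds the radial input from above by $\Phi-A^2/s^3$, where

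$$\Phi=\frac{H''\dot s^2+\alpha_1'(H)H'\dot s+\alpha_2\big(H'\dot s+\alpha_1(H)\big)}{|H'|}$$

for $s>s_P$, and $\Phi=+\infty$ otherwise.

Apply the minimum-norm filter to the tangential input $u_{\rm nom}=aq^\perp/(1+s^2)$. Let the true plant be $\ddot q=(1-\epsilon)u$ with $0<\epsilon<1$. Then

$$\dot A=\frac{(1-\epsilon)as^2}{1+s^2},\qquad \ddot s=\min\Big\{\frac{A^2}{s^3},\ \frac{\epsilon A^2}{s^3}+(1-\epsilon)\Phi\Big\}.$$

We claim that the motion from rest with $0<s(0)\le s_P$ *leaves the disc, and then either has unbounded position or escapes in finite time*, however small $\epsilon$ is.

Suppose that $s\le\bar s$ for all $t\ge0$. As $s\downarrow s_P$, $\Phi\to+\infty$ uniformly for $|\dot s|\le1$. Hence there is $C$ such that $\ddot s\ge\epsilon A^2/\bar s^3-C$ whenever $|\dot s|\le1$. If $A\to\infty$, this contradicts $0\le s\le\bar s$. So $A$ is bounded and $\int s^2dt<\infty$. By the same inequality, $s(t)\ge\eta$ forces $s\ge\eta/2$ on an interval adjacent to $t$ whose length does not depend on $t$. Thus $s\to0$. But then $\ddot s=A^2/s^3$ is eventually bounded below by a positive constant, a contradiction.

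Finally, while $s\le1$, we have $\ddot s>0$ whenever $\dot s=0$ and $t>0$. Hence $\dot s\ge0$ and $\ddot s\le A^2/s(0)^3$, so there is no finite escape before the motion leaves the disc.

## III. Time-dilation filters

### A. Non-trapping regions

For $z=(q,w_1,\dots,w_{r-1})\in X$ and $\lambda>0$, define

$$\lambda\star z=(q,\lambda w_1,\dots,\lambda^{r-1}w_{r-1}),\qquad \rho(z)=\Big(\sum_j|w_j|^{2r!/j}\Big)^{1/(2r!)}.$$

Then $\rho(\lambda\star z)=\lambda\rho(z)$ and $|w_1|\le\rho$, and $\rho$ is smooth where it is positive.

The construction does not need Assumption 1. In this section the drift in (1) may be any smooth $F+f$ with

$$F(\lambda\star z)=\lambda^rF(z),\qquad |f|\le C(1+\rho)^{r-1}\ \text{ on }X_S. \tag{3}$$

Under Assumption 1 we take $F=0$.

The *free system* is (1) with drift $F$ and $u=0$. We call $P$ *non-trapping* if every nonconstant free solution that starts over $P$ later leaves $X_P$.

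**Lemma 1.** *If $F=0$ and $P$ contains no geodesic ray, then $P$ is non-trapping.*

*Proof.* Suppose that a nonconstant free solution stays over $P$. In a parallel frame its velocity $w_1(t)$ is a nonzero polynomial in $t$. Its path therefore has infinite length, and its geodesic curvature is at most $|D_tw_1|/|w_1|^2$, which tends to zero. Parametrize the path by arclength. A subsequence of its forward shifts converges to a geodesic ray in $P$. ∎

If $z(t)$ is a free solution, so is $\lambda\star z(\lambda t)$. Hence, in the time $d\sigma=\rho\,dt$, the normalized state $\hat z=\rho^{-1}\star z$ obeys a smooth autonomous equation $d\hat z/d\sigma=Z(\hat z)$ on $\{\rho=1\}$. An *$\epsilon$-orbit* is an absolutely continuous curve in $\{\rho=1\}$ with $|d\hat z/d\sigma-Z(\hat z)|\le\epsilon$.

**Lemma 2.**

1. *If $P$ is non-trapping, there are a compact neighborhood $N\subset\operatorname{Int}S$ of $P$ and $L,\epsilon_0>0$ such that no $\epsilon_0$-orbit stays over $N$ for time $L$.*
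2. *For every compact $N$ and $\eta>0$ there is $\epsilon_\eta>0$ such that every $\epsilon_\eta$-orbit over $N$ of duration $\eta$ satisfies $\int|\hat w_1|^2d\sigma\ge\epsilon_\eta$.*

*Proof.* If 1) fails, then for all large $i$ there is a $1/i$-orbit of duration $i$ over the $1/i$-neighborhood of $P$. By the Arzelà–Ascoli theorem, a subsequence converges to an orbit of $Z$ over $P$ defined on $[0,\infty)$. The corresponding free solution has $\int\rho\,dt=\infty$, so it is maximal, and it never leaves $X_P$. This is a contradiction.

If 2) fails, the same argument gives a free solution with $\rho>0$ and $w_1=0$ on an interval. Differentiating gives $w_j=0$ for all $j$, again a contradiction. ∎

### B. Filter design

Let $N$ be as in Lemma 2. Choose a smooth $p:Q\to\mathbb R$ such that

$$p<0\text{ on }P,\qquad\{p\le3\}\subset N,\qquad dp\ne0\text{ on }\{0\le p\le3\}.$$

To obtain it, take a smooth function equal to $0$ on $P$ and to $1$ outside $N$. Its critical values form a compact null set by Sard's theorem, so $(0,1)$ contains a closed interval of regular values. Rescale this interval to $[0,3]$.

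Next choose a smooth vector field $\nu$ that vanishes on $\{p\le0\}$ and equals $-\chi(p)\nabla p/|\nabla p|^2$ on $\{0\le p\le3\}$. For a gain $\mu>0$, define along (1)

$$w_1=v_1-\nu(q),\qquad\alpha=\mu\,\chi(p(q))\,(1+|w_1|^2),\qquad w_{j+1}=(D_t+j\alpha)w_j,\quad1\le j\le r-1. \tag{4}$$

By induction, $w_j-v_j$ is a smooth function of $(q,v_1,\dots,v_{j-1})$ for $j\le r-1$. Hence $x\mapsto z=(q,w_1,\dots,w_{r-1})$ is a diffeomorphism of $X$. Likewise, $w_r=(F+f)(x)+G(q)u+\Psi(x)$ with $\Psi$ smooth. Over $\{p<0\}$ we have $z=x$ and $\Psi=0$. Therefore the filter

$$u=u_{\rm nom}+k(x),\qquad k(x)=G^+(q)\big[(F+f)(z)-(F+f)(x)-\Psi(x)\big] \tag{5}$$

is smooth and performance-critical. The closed loop is

$$\dot q=w_1+\nu(q),\qquad D_tw_j=w_{j+1}-j\alpha w_j,\qquad w_r=(F+f)(z)+G(q)u_{\rm nom}. \tag{6}$$

**Remark 1.** The recursion (4) resembles that of an HOCBF, but it acts on the whole velocity, and its gains are $\alpha,2\alpha,\dots,(r-1)\alpha$. With these ratios the damping in (6) is a multiple of the generator of $\lambda\star$. It slows the motion without acting on $\hat z$. Thus a trajectory that only grazes the braking layer is never amplified in $\rho(z)$ by the damping, however large $\mu$ is.

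**Proposition 1.** *Let (3) hold, let $P$ be non-trapping, and put $O=\{x:p(q)<2\}$. For every sufficiently large $\mu$ there are $T>0$ and a compact $B\subset O$ with the following property. For every admissible nominal input, every solution of (1), (5) that starts in $O$ exists for all $t\ge0$, stays over $N$, and lies in $B$ for $t\ge T$. Solutions that start in a compact subset of $O$ stay in a common compact set.*

*Proof.* Write $\rho=\rho(z)$, and compare (6) with the free system term by term.

- The damping adds $-\alpha\rho$ to $\dot\rho$ and nothing to $d\hat z/dt$.
- The term $\nu$ acts by parallel transport. It preserves $\rho$ and adds a bounded term to $d\hat z/dt$.
- For $\rho\ge1$, the term $f+Gu_{\rm nom}$ is $O(\rho^{r-1})$ and acts on a component of weight $r-1$. It adds $O(\rho)$ to $\dot\rho$ and $O(1)$ to $d\hat z/dt$.

The free system itself has $\dot\rho=O(\rho^2)$. So there is $C$, *independent of $\mu$*, such that

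$$|\dot\rho+\alpha\rho|\le C\rho^2,\qquad\Big|\frac{d\hat z}{d\sigma}-Z(\hat z)\Big|\le\frac C\rho\qquad\text{for }q\in N,\ \rho\ge1. \tag{7}$$

**Claim 1:** Let $0<\eta<1$. For all large $\mu$, every solution with $1\le p\le3$ on $[t_0,t_1]$ satisfies

$$\int_{t_0}^{t_1}|w_1|\,dt\le2\eta+\eta(t_1-t_0).$$

On this interval $\alpha=\mu(1+|w_1|^2)$. Put $R=\max\{1,C/\epsilon_\eta\}$. On the compact shell $\eta/2\le\rho\le2R$, the quantity $\dot\rho+\alpha\rho$ is bounded independently of $\mu$. Hence $\dot\rho\le-\mu\rho/2$ there when $\mu$ is large.

Let $t'$ be the first time in $[t_0,t_1]$ with $\rho\le R$, or $t'=t_1$ if there is none. After $t'$ we have $\rho\le\eta+Re^{-\mu(t-t')/2}$. This stage contributes at most $2R/\mu+\eta(t_1-t_0)$ to the integral, and we take $2R/\mu\le\eta$.

Before $t'$, the curve $\hat z$ is an $\epsilon_\eta$-orbit, and (7) gives

$$\frac{d}{d\sigma}\frac1\rho\ge\frac{\alpha}{\rho^2}-\frac C\rho\ge\mu|\hat w_1|^2-\frac CR.$$

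If this stage lasted for $\sigma$-time $\eta$, then $1/\rho$ would increase by at least $\mu\epsilon_\eta-C\eta/R$. For large $\mu$ this exceeds $1/R$, which is impossible. So this stage contributes at most $\int\rho\,dt\le\eta$, and the claim follows.

**Claim 2:** For all large $\mu$, solutions from $O$ satisfy $p\le\max\{5/4,\ 9/4-t/2\}$.

Choose $\eta$ with $8\eta\max_N|\nabla p|\le1$. Where $1\le p\le3$ we have $\dot p=-1+\langle\nabla p,w_1\rangle$, so Claim 1 gives

$$p(t_1)\le p(t_0)+\tfrac14-\tfrac12(t_1-t_0).$$

If $p(t_1)>1$, take $t_0$ to be the last earlier time with $p=1$, or $0$ if there is none. This proves the bound for as long as $p\le3$. Hence $p$ never reaches $3$, and the solution stays over $N$.

**Claim 3:** With $R_0=\max\{1,C/\epsilon_0\}$, every solution over $N$ satisfies

$$\rho(t)\le e^{CL}\max\{R_0,\rho(0)\}\ \ (t\ge0),\qquad\rho(t)\le e^{CL}R_0\ \ (t\ge L/R_0). \tag{8}$$

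On an interval where $\rho\ge R_0$, the curve $\hat z$ is an $\epsilon_0$-orbit over $N$. The interval therefore has $\sigma$-length less than $L$ and $t$-length less than $L/R_0$. On it, $d\log\rho/d\sigma\le C$ because $\alpha\ge0$. This gives (8).

By Claims 2 and 3, solutions are bounded and hence complete. The proposition follows with $T=\max\{2,L/R_0\}$ and $B=\{p\le5/4,\ \rho(z)\le e^{CL}R_0\}$. ∎

### C. Robustness and a barrier function with compact safe set

**Proposition 2.** *Under the conditions of Proposition 1, the filter (5) is robustly safe.*

*Proof.* Given $E$, choose a compact $E_1\subset O$ whose interior contains $E\cup B$. Exact solutions from $E_1$ stay in a compact $E_2\subset X_N$. Choose $\epsilon>0$ such that the closed $\epsilon$-neighborhood of $B$ lies in $E_1$ and the closed $2\epsilon$-neighborhood $E'$ of $E_2$ lies in $X_{\operatorname{Int}S}$.

While a solution of (2) stays in $E'$, its derivative is bounded, so $y(t)$ is $O(\delta)$-close to $x(t)$. It therefore solves the exact closed-loop equation up to an error $O(\delta)$. Take $\delta$ small. By Gronwall's inequality, on any interval of length $T$ that begins in $E_1$, it stays within $\epsilon$ of the exact solution with the same initial state and nominal input. It thus remains in $\operatorname{Int}E'$ and ends the interval in $E_1$. Induction over such intervals completes the proof. ∎

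**Definition 4 (Proper performance-critical CBF).** This is a smooth function $h$ on an open set $\Omega$, with $X_P\subset\Omega\subset X_{\operatorname{Int}S}$, whose superlevel sets are all compact and for which

$$L_{\mathfrak f}h(x)+L_{\mathfrak g}h(x)u+h(x)>0 \tag{9}$$

holds for some $u$ at each $x\in\Omega$, and for all $|u|\le a$ at each $x\in X_P$.

The usual quadratic program for such an $h$ is strictly feasible and returns $u_{\rm nom}$ on $X_P$. It renders the compact set $\{h\ge0\}$ asymptotically stable, with all of $\Omega$ attracted to it. So it has the compactness on which the robustness argument of [3] rests.

**Proposition 3.** *Under the conditions of Proposition 1, a proper performance-critical CBF exists.*

*Proof.* We follow the converse Lyapunov construction of [21], [22]. Let $\Omega$ be the set reachable from $O$ by (1), (5) under admissible inputs. It is open and forward invariant, and $X_P\subset\Omega\subset X_N$. Solutions from $\Omega$ lie in $B$ after time $T$. The set reachable within time $T$ from a compact subset of $\Omega$ is bounded by (8). It is also closed, since the input enters affinely and ranges over a compact convex set.

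Take a smooth proper function $W:\Omega\to[0,\infty)$ that vanishes on $B$, and put

$$W_0(x_0)=\sup\{e^tW(x(t)):\ t\ge0,\ x(0)=x_0,\ u_{\rm nom}\text{ admissible}\}.$$

Only times $t\le T$ matter, so $W_0$ is finite and locally Lipschitz. Also $W_0\ge W$ and $W_0(x(t))\le e^{-t}W_0(x(0))$. Hence, almost everywhere, $\dot W_0\le-W_0$ along the closed loop for all $|u_{\rm nom}|\le a$.

By [21, Theorem B.1], a locally Lipschitz function that satisfies such an inequality for a compact family of smooth vector fields has smooth approximations with arbitrarily small errors in both its value and the inequality. The proof uses local mollification and a partition of unity, so it applies on manifolds. We obtain a smooth $W_1$ with $|W_1-W_0|\le1$ and $\dot W_1\le-W_0+1\le-W_1+2$.

Then $h=3-W_1$ has compact superlevel sets, and $\dot h+h\ge1$ for $u=u_{\rm nom}+k(x)$. Since $k=0$ on $X_P$, both parts of (9) hold. ∎

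## IV. Trapped geodesics and the exact condition

Assumption 1 is in force in this section.

### A. Trapped geodesics defeat every filter

By Assumption 1 there is $a_1>0$ such that $|G^+(e-f(x))|\le a$ for all $x\in X_S$ and $|e|\le a_1$. Let $\gamma$ be a geodesic in $P$. Whenever $|s^{(r)}|\le a_1$, the curve

$$q=\gamma(s(t)),\qquad v_j=s^{(j)}(t)\,\gamma'(s(t)) \tag{10}$$

is a motion of (1) under an admissible nominal input. In particular, for any $V>0$ we may take $\dot s=V\chi(t/t_0)$ with $t_0^{r-1}=V\max|\chi^{(r-1)}|/a_1$. This *pumping motion* starts at rest. It has constant speed $V$ from time $t_0$ on, after covering a distance $O(V^{r/(r-1)})$.

We will bend such a motion out of $S$. Two geometric lemmas are needed.

**Lemma 3.** *Let $n\ge2$ and $\kappa_0>0$. There is $\ell_0$ such that every unit vector over $S$ is the initial velocity of a smooth unit-speed curve that ends outside $S$, has length at most $\ell_0$ and curvature at most $\kappa_0$, and is geodesic near both ends.*

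*Proof.* The unit tangent bundle $U$ is connected, and the time-one map $\phi$ of the geodesic flow preserves its volume. Let $U_S$ be its part over $S$.

For small $\epsilon>0$, any $\theta\in U_S$ can be joined to $\phi(\theta')$, for any $\theta'$ within $\epsilon$ of $\theta$, by a curve of length at most $2$ and curvature at most $\kappa_0$ that is geodesic near its ends. Indeed, blend the geodesics of $\theta$ and $\theta'$ with a cutoff; the blend is uniformly $C^2$-close to the first one. We also require that some vector in $U$ is farther than $\epsilon$ from $U_S$.

Let $\mathcal R_0=\{\theta\}$, and let $\mathcal R_{i+1}$ be the image under $\phi$ of the open $\epsilon$-neighborhood of $\mathcal R_i$. Suppose that $\mathcal R_i\subset U_S$. By connectedness, some vector is at distance exactly $\epsilon/2$ from $\mathcal R_i$. The open $\epsilon/2$-ball about it misses $\mathcal R_i$ and lies in its $\epsilon$-neighborhood. Hence $\operatorname{vol}\mathcal R_{i+1}\ge\operatorname{vol}\mathcal R_i+c_0$, where $c_0>0$ depends only on $\epsilon$ and $S$.

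So $\mathcal R_i\not\subset U_S$ for some $i\le1+\operatorname{vol}(U_S)/c_0$. Take the first such $i$ and concatenate the corresponding blends. ∎

A parameter $s$ of a curve $c$ is *simple* if $c(s')\ne c(s)$ for all $s'\ne s$. For an immersion of a compact interval, the simple parameters form a relatively open set.

**Lemma 4.** *Let $c$ be a smooth unit-speed curve on a compact interval. Let $Y$ be a smooth normal field along $c$ whose support consists of interior simple parameters. Then there is a smooth $\varphi$ with $\varphi(c(s))=0$ and $\nabla\varphi(c(s))=Y(s)$ for all $s$, and $\|\varphi\|_{C^1}\le4\max|Y|$.*

*Proof.* The curve is an embedding on a compact neighborhood of $\operatorname{supp}Y$ made of interior simple parameters. Use tubular coordinates $(s,\xi)$ there, with $\xi\perp c'(s)$ and $|\xi|<\epsilon$. For small $\epsilon$, the tube over $\operatorname{supp}Y$ meets the whole curve only at $\xi=0$. Put $\varphi=\langle Y(s),\xi\rangle\zeta(|\xi|/\epsilon)$, extended by zero. Then $\varphi$ has the required values and gradient along $c$, and $\|\varphi\|_{C^1}\le3\max|Y|+O(\epsilon)$. ∎

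**Proposition 4.** *For every $\delta>0$ there is $C$, independent of $P$, such that the following holds for $0<\tau\le1$. Suppose that $P$ contains a geodesic segment of length $C\tau^{-r/(r-1)}$. Then there are a rest state over $P$, an admissible nominal input and a $\delta$-perturbed plant for which every transparent filter with latency $\tau$ lets $q$ leave $S$.*

*Proof.* If $n=1$, geodesic segments in $S$ have bounded length and the statement is vacuous for large $C$. Let $n\ge2$.

Let $\kappa_0$ be a small absolute multiple of $\delta$, fixed in Step 4. Put $\ell=\ell_0+3$ and $V=V_0/\tau$, where $V_0\ge2\ell$ is large and independent of $P$ and $\tau$. Let $x^\circ$ be the pumping motion along the given segment $\gamma$, starting at $\gamma(0)$, with smooth input $u_{\rm nom}$. Put $s_0=s(t_0)$. For a suitable $C$, this motion stays over $P$ until time $t_0+2\ell/V$.

*Step 1: The escape curve.* Apply Lemma 3 at $\gamma'(s_0+2)$. This gives a curve $c:[0,s_1+1]\to Q$ with

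$$c=\gamma\text{ on }[0,s_0+2],\qquad c(s_1)\notin S,\qquad s_1-s_0<\ell,$$

whose curvature vector $\kappa$ satisfies $|\kappa|\le\kappa_0$. We modify $c$ twice. Both changes are $C^1$-small, and after each we reparametrize by arclength without changing notation.

The first change is arbitrarily $C^\infty$-small and is supported in $s>s_0$. It ensures that there are only finitely many pairs $s\ne s'$ with $s\ge s_0+1$ and $c(s)=c(s')$, and that these are transversal crossings. There are none if $n\ge3$.

To obtain it, choose $\iota>0$ such that all curves $C^1$-close to $c$ are injective on intervals of length $\iota$. Use a finite family of bump deformations with supports shorter than $\iota$. When $s\ge s_0+\frac12$ and $|s-s'|\ge\iota$, these can move $c(s)$ in any direction without moving $c(s')$. By the parametric transversality theorem, $(s,s')\mapsto(c(s),c(s'))$ is then transversal to the diagonal for almost all small deformations.

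*Step 2: The timing.* If $r=2$, define $s(t)$ for $t\ge t_0$ by $s(t_0)=s_0$, $\dot s(t_0)=V$ and

$$\ddot s=\langle e,c'(s)\rangle,\qquad e=f\big(c(s),\dot sc'(s)\big)+G(c(s))u_{\rm nom}(t). \tag{11}$$

If $r\ge3$, use (11) with $e=0$. In both cases $e$ is bounded independently of $V$. For large $V_0$ we therefore have $V/2\le\dot s\le2V$ and $|e|/\dot s^2\le\kappa_0$ until $s=s_1$. This happens at a time

$$t_1<t_0+2\ell/V\le t_0+\tau.$$

Let $e^\perp$ be the part of $e$ normal to $c$, and define the normal field

$$Y_0(s)=\kappa(s)-e^\perp/\dot s^2,\qquad s_0\le s\le s_1.$$

It satisfies $|Y_0|\le3\kappa_0$, and it extends smoothly a little past $s_1$.

*Step 3: The crossings.* We arrange that

$$\dot s^2|Y_0|<\delta/2\quad\text{on }[s_0,s_0+1]\text{ and at every non-simple parameter in }(s_0+1,s_1]. \tag{12}$$

Before the first change, the motion on $[s_0,s_0+2]$ is $x^\circ$, for which $e=0$ and $Y_0=0$. Since $V$ is already fixed, the first part of (12) holds if that change is small enough.

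The second change is made at each of the finitely many non-simple parameters $s_*\in(s_0+1,s_1]$. In normal coordinates centered at $c(s_*)$, replace $c(s)$ by

$$c(s)-\tfrac12(s-s_*)^2\,\zeta\big((s-s_*)/\eta\big)\,Y_0(s_*).$$

This preserves the point and the tangent at $s_*$, and subtracts $Y_0(s_*)$ from the curvature vector there. The change is $O(\eta)$ in $C^1$, and its second derivative is at most an absolute multiple of $\kappa_0$.

A transversal crossing remains locally unique under a $C^1$-small change, and each old crossing is retained. So no new crossing appears for small $\eta$. Equation (11) involves only $c$ and $c'$, so $\dot s$ and $e$ change by $o(1)$ as $\eta\to0$. The new $Y_0(s_*)$ is therefore $o(1)$, which gives (12). Moreover $|Y_0|<C_1\kappa_0$ for an absolute constant $C_1$.

*Step 4: The plant.* Fix $\kappa_0=\delta/(4C_1)$. By (12), the parameters in $[s_0,s_1]$ with $\dot s^2|Y_0|\ge\delta/2$ form a compact set of simple parameters larger than $s_0+1$. Multiply $Y_0$ by a cutoff with values in $[0,1]$ that equals $1$ on this set and is supported in nearby simple parameters. The resulting field $Y$ vanishes on $[0,s_0+1]$, and $\dot s^2|Y_0-Y|\le\delta/2$ on $[s_0,s_1]$.

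Lemma 4 gives $\varphi$ with $\|\varphi\|_{C^1}\le\delta$. Since $d\varphi=0$ along $c|_{[0,s_0]}$, the motion $x^\circ$ solves the perturbed equations on $[0,t_0]$ with $d=0$.

On $[t_0,t_1]$, put $q=c(s(t))$ and $v_1=\dot q$. The formula for a conformal change of connection gives

$$\tilde D_tv_1=D_tv_1+2\,d\varphi(v_1)v_1-|v_1|^2\nabla\varphi=\ddot s\,c'+\dot s^2(\kappa-Y)=e+\dot s^2(Y_0-Y).$$

For $r=2$, this is the perturbed plant with $d=\dot s^2(Y_0-Y)$.

For $r\ge3$, let $v_2,\dots,v_{r-1}$ solve their perturbed equations with input $u_{\rm nom}$. They vanish at $t_0$. The two metrics agree along $c$, and $f+Gu_{\rm nom}$ is bounded, so $|v_2|=O((2\ell/V)^{r-2})\le\delta/2$ for large $V_0$. Take $d=V^2(Y_0-Y)-v_2$.

In both cases $|d|\le\delta$, and $d$ extends to a time-dependent vector field with the same bound.

*Step 5: Indistinguishability.* We have built a motion $x$ of a $\delta$-perturbed plant that is driven by $u_{\rm nom}$, equals $x^\circ$ on $[0,t_0]$, and has $q(t_1)\notin S$. Since $t_1\le t_0+\tau$, the delayed measurements of $x$ and $x^\circ$ agree on $[0,t_1]$. During this time $x^\circ$ is an exact motion over $P$. Every transparent filter therefore returns $u_{\rm nom}$ on $[0,t_1]$, and $x$ is a closed-loop motion. ∎

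Sometimes no perturbation is needed. Call a complete geodesic *escaping* if it lies in $P$ for all sufficiently negative times and later leaves $S$.

**Proposition 5.** *Suppose that an escaping geodesic exists. For every $M$, some admissible input drives (1) from rest, over $P$, to a state from which no input with $|u|\le M$ keeps $q$ in $S$. Hence no transparent filter with bounded output protects (1).*

*Proof.* Let $\gamma((-\infty,0])\subset P$ and $\gamma(\ell)\notin S$. Start the pumping motion far enough back that it reaches $\gamma(0)$ at time $t_0$ with speed $V$. In the variables $V(t-t_0)$ and $v_j/V^j$, system (1) keeps its form, with forcing $(f+Gu)/V^r$. As $V\to\infty$, it follows that $q(t_0+\ell/V)\to\gamma(\ell)$, uniformly over inputs with $|u|\le M$. ∎

### B. Necessary and sufficient conditions

**Theorem 1.** *Consider (1) with $r\ge2$ under Assumption 1. The following are equivalent.*

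1. *$P$ contains no geodesic ray.*
2. *There is a smooth $k$, vanishing on $X_P$, such that $u=u_{\rm nom}+k(y)$ is robustly safe.*
3. *There is a proper performance-critical CBF.*
4. *For some $\delta,\tau\in(0,1]$, some transparent filter with latency $\tau$ protects every $\delta$-perturbed plant.*

*Proof.* By Lemma 1 and Propositions 2 and 3, statement 1) implies 2) and 3).

To see that 2) implies 4), take $E$ to be the set of rest states over $P$. On the compact set $E'$, the vector field of a $\delta$-perturbed plant differs from that of (1) by $O(\delta)$. Next, 4) implies 1) by Proposition 4.

Finally, assume 3), and suppose that $P$ contains a ray. Along the motion (10) with $s=a_1t^r/r!$, inequality (9) gives $h\ge\min\{h(x(0)),0\}$. This motion then stays in a compact set, although its speed is unbounded. So 3) implies 1). ∎

**Theorem 2.** *Under Assumption 1, suppose also that every complete geodesic contained in $S$ lies in $\operatorname{Int}P$. Then statements 1)–4) hold if and only if some transparent filter with zero latency and bounded output protects the exact plant (1).*

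*Proof.* Under 2), saturate the filter at a level above $a+\max_{E'}|k|$, where $E$ is the set of rest states over $P$.

Conversely, suppose that $P$ contains a ray, so that $n\ge2$. Let $\Gamma\subset U$ be the set of unit vectors whose complete geodesics lie in $S$. It is compact, and it is nonempty because it contains the limit set of the ray. Since $U$ is connected and $\Gamma\ne U$, there are vectors $\theta_i\notin\Gamma$ that converge to a point of $\Gamma$.

After passing to a subsequence and possibly reversing directions, the geodesic of $\theta_i$ first meets $\partial S$ at a positive time $t_i$. Since $\Gamma$ lies over $\operatorname{Int}P$, we have $t_i\to\infty$. Let $\theta_*$ be a limit point of the velocities at the times $t_i$. Its geodesic has its whole past in $S$, so its backward limit set lies in $\Gamma$ and its distant past lies in $P$.

But $\theta_*$ is based on $\partial S$, so $\theta_*\notin\Gamma$, and its geodesic later leaves $S$. This geodesic is escaping, and Proposition 5 applies. ∎

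**Remark 2.** Let $S=\{b\ge0\}$ be strictly convex, in the sense that $0$ is a regular value of $b$ and $\nabla^2b$ is negative definite on $T\partial S$. Then no complete geodesic in $S$ touches $\partial S$. Since $\Gamma$ is compact, the extra hypothesis of Theorem 2 holds for $P=\{b\ge\xi\}$ and all small $\xi>0$.

Some such hypothesis is needed. For a band on a flat cylinder with $f=0$ and $G=I$, a filter for the axial coordinate alone has bounded output and tolerates small latency and disturbances, although the band contains closed geodesics. This example also shows that the inertia error cannot be omitted from statement 4).

Friction changes the criterion in the same way as damping does for waves.

**Corollary 1.** *Let $r=2$, and let the drift be $f(x)-\Theta(q)v_1$, where $f$ satisfies Assumption 1 and $\Theta$ is smooth, symmetric and positive semidefinite. Then Theorem 1 holds with 1) replaced by: $P$ contains no geodesic ray $\gamma$ with $\Theta\gamma'\equiv0$.*

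*Proof.* Along such a ray the motions (10) are unchanged. In (11) we now have $e=O(1+\dot s)$. Thus $\dot s$ changes by $O(1)$ over the length $\ell$, and $e/\dot s^2=O(1/V)$. The necessity proofs therefore go through unchanged.

Now suppose that there is no such ray. The argument of Lemma 2 gives $N,L,\epsilon_0$ such that every $\epsilon_0$-orbit over $N$ of duration $L$ satisfies $\int\langle\Theta\hat w_1,\hat w_1\rangle d\sigma\ge\epsilon_0$. Condition (3) holds with $F=0$, and Claims 1 and 2 do not use non-trapping. In place of Claim 3, use

$$d\rho/d\sigma\le-\langle\Theta\hat w_1,\hat w_1\rangle+C/\rho.$$

Put $R_0=\max\{1,C/\epsilon_0,2CL/\epsilon_0\}$. While $\rho\ge R_0$, each $\sigma$-interval of length $L$ lowers $\rho$ by at least $\epsilon_0/2$, and $\rho$ rises by at most $\epsilon_0/2$ within it. Hence $\rho\le\max\{\rho(0),R_0\}+\epsilon_0/2$ at all times, and $\rho\le R_0+\epsilon_0/2$ after a time bounded in terms of $\rho(0)$.

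Proposition 1 thus holds with a time $T$ that is uniform on compact sets of initial states. This is all that the proofs of Propositions 2 and 3 require. ∎

**Remark 3.** Statement 1) holds whenever some smooth function has a positive definite Hessian on $P$, since that function would be unbounded along a ray. In particular, it holds for every compact $P$ in Euclidean space. Condition (3) also admits all drifts that are polynomial in the $v_j$ with weighted degree at most $r$, such as those of manipulators with first-order actuator dynamics. For this wider class we have proved only that non-trapping is sufficient.

## V. An application to attitude constraints

Consider a rigid body with inertia matrix $J$:

$$\dot R=R[\omega]_\times,\qquad J\dot\omega=J\omega\times\omega+u,\qquad R\in SO(3).$$

This is (1) with $r=2$, $f=0$ and the kinetic-energy metric, so Assumption 1 holds for every $a>0$. The geodesics are the torque-free motions. Along them the spatial momentum $RJ\omega$ is constant, and we scale time so that it has unit length. Put $\Pi=J\omega$. In principal axes with $J_1\le J_2\le J_3$, the quantity

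$$(J_1^{-1}-J_2^{-1})\Pi_1^2-(J_2^{-1}-J_3^{-1})\Pi_3^2 \tag{13}$$

is conserved. Distances between attitudes below are rotation angles.

**Proposition 6.** *For every $J$, a closed ball of radius less than $\pi/2$ contains no geodesic ray.*

*Proof.* Along any torque-free motion, some principal component of $\Pi$ never changes sign. If two moments coincide, the remaining component is constant. If the moments are distinct and (13) is nonzero, then $\Pi_1$ or $\Pi_3$ never vanishes. If they are distinct and (13) is zero, then $\Pi_3$ vanishes only at equilibria of $\Pi$.

Relabel the body axes so that $\Pi_3\ge0$ for all time. Choose the inertial frame so that the spatial momentum is its third axis. These changes map balls to balls of the same radius.

Lift $R(t)$ to a unit quaternion $\mathbf q=(q_0,q_1,q_2,q_3)$, and put $z=q_0+iq_3$. Since $\Pi$ is the third row of $R$,

$$\Pi=\big(2(q_1q_3-q_0q_2),\ 2(q_2q_3+q_0q_1),\ 2|z|^2-1\big).$$

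Hence $|z|^2\ge1/2$. The quaternion kinematics give $q_0\dot q_3-q_3\dot q_0=(\omega_3+\Pi\cdot\omega)/4$, and so

$$\frac d{dt}\arg z=\frac{\omega_3+\Pi\cdot\omega}{2(1+\Pi_3)}\ge\frac{\Pi\cdot\omega}4.$$

The right side is a positive constant, so $\arg z\to\infty$.

Let $\mathbf c$ be a quaternion of the center of the ball. At some time $q_0c_0+q_3c_3=0$, and then $|\mathbf q\cdot\mathbf c|\le(1-|z|^2)^{1/2}\le\cos(\pi/4)$. At that time $R$ is at distance at least $\pi/2$ from the center. ∎

The safety region in the case study of [3] consists of three cells of radius $20^\circ$, whose centers are within $30^\circ$ of the middle one. It therefore lies in a ball of radius $50^\circ$. By Theorem 1, every compact performance region in its interior admits a robustly safe filter, for every inertia. In this case (5) reads $k=G^+[\nabla_{v_1}\nu-\alpha(v_1-\nu)]$.

Pointing constraints behave in the opposite way. Let a body-fixed unit vector $\mathbf e=(e_1,e_2,e_3)$ be required to avoid an inertial direction $\mathbf s$, with

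$$S=\{R:\angle(R\mathbf e,\mathbf s)\ge\beta_S\},\qquad P=\{R:\angle(R\mathbf e,\mathbf s)\ge\beta_P\},\qquad0<\beta_S<\beta_P\le\pi/2.$$

Consider a steady spin about a principal axis aligned with $\pm\mathbf s$. For one of the two signs, it keeps the angle at least $\pi/2$. So $P$ contains a ray, and statements 2)–4) of Theorem 1 fail for every $J$. For an asymmetric body, the tennis racket effect [23] gives more.

**Proposition 7.** *Let $J_1<J_2<J_3$, and define $A_1,A_3>0$ by*

$$A_1^2=\frac{J_2^{-1}-J_3^{-1}}{J_1^{-1}-J_3^{-1}},\qquad A_3^2=1-A_1^2.$$

*If $\sin\beta_P<\min\{A_1,A_3\}$, then for every $\mathbf e$ and every $a>0$, no transparent filter with bounded torque protects the exact plant.*

*Proof.* On the unit sphere, the zero set of (13) consists of four half great circles. They join $(0,\pm1,0)$ through the points $(\pm A_1,0,\pm A_3)$, and each is a heteroclinic orbit of $\Pi$. Geodesics are reversible. So for each half circle and each direction of travel, there are a geodesic $R(t)$ and a fixed unit vector $\mathbf n$ such that $R(t)^\top\mathbf n$ traverses it in that direction.

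Choose the half circle and the direction so that

$$\mathbf n\cdot R\mathbf e=-|e_2|\cos\vartheta+(A_1|e_1|+A_3|e_3|)\sin\vartheta,$$

where $\vartheta$ increases from $0$ to $\pi$. The limit of this quantity as $t\to-\infty$ is nonpositive. Its supremum is

$$\big(e_2^2+(A_1|e_1|+A_3|e_3|)^2\big)^{1/2}\ge\min\{A_1,A_3\}>\sin\beta_P.$$

Measure latitude with $\mathbf n$ as the pole. The latitude of $R\mathbf e$ then exceeds $\beta_P$ at some time $t_*$, and it has a nonpositive limit as $t\to-\infty$.

Left-multiply the motion by a constant rotation so that $R(t_*)\mathbf e=\mathbf s$. Then $R(t_*)\notin S$. The angle between two directions is at least the difference of their latitudes, so the distant past lies in $P$. The geodesic is escaping, and Proposition 5 applies. ∎

For $J=\operatorname{diag}(2,3,4)$, the condition holds for all $\beta_P\le35^\circ$. An arbitrarily small nominal torque can spin the body up near its intermediate axis without leaving $P$. The resulting flip is then too fast for any torque limit fixed in advance.

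## VI. Conclusion

For fully actuated systems with a compact safety region and a bounded drift that the nominal input can overcome, safety, robustness and performance-critical control are compatible exactly when the performance region contains no geodesic ray. In that case the time-dilation filter achieves all three, for every order $r\ge2$. Otherwise a robust filter must sometimes intervene inside the performance region, for example to limit the speed.

The gain threshold and the robustness margin are obtained here by compactness and are not computed. The general converse uses unstructured $C^1$ inertia errors. The exact condition for parametric errors alone, and its counterpart for underactuated systems, remain open.
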